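\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vece}{\mathbf{e}}
\newcommand{\vecY}{\mathbf{Y}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Limit Laws of Maxima of Projected Sample Covariances
under a Common Source of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum $T_n$ of $m$ standardized bilinear forms of a sample covariance
matrix is studied for high-dimensional linear processes driven by one innovation
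sequence with $4+\delta$ moments, whose coefficients decay at a geometric rate
$\rho$. We assume that the $\ell_1$-normalized forms have asymptotic variances at
least $\rho^{2K}$, where $K\to\infty$ no faster than a small power of the sample
size, and we exclude nearly telescoping forms. In this class we determine all
limit laws of $(T_n/b_n-1)/r_n$ for a given relative precision $r_n\to0$. If
$1/(r_n\sqrt{2K})\to\tau<\infty$, they are exactly the laws of $\tau Z+h(Z')$, with
$Z,Z'$ independent standard normal and $h$ convex and nondecreasing. If
$\tau=\infty$, there are none. The Gumbel law with its classical constants is
attainable if and only if $(\log m)^2=o(K)$. We also show that the Gumbel limit
asserted by Steland (2023) for these processes does not hold as stated. The main
tool is a dimension-free inequality of Ehrhard type for almost convex functions.
\end{abstract}

\section{Introduction}

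A covariance model for a large vector time series is often checked by comparing
many estimated covariances with their model values and reporting the largest
standardized discrepancy. To obtain a test one needs the null distribution of this
maximum, and it is customary to use the Gumbel law. Two settings in which this is
delicate are the following.

{\em Portfolios:} A risk manager monitors the variances of many portfolios. Their
number can far exceed the number of assets, and all assets react to the same
market shocks.

{\em Sensors:} An array of sensors records damped and delayed versions of one
signal, and the covariances of many linear features of the readings are monitored.

In both settings a large number of statistics is generated by a common source of
noise. Following \cite{SvS}, Steland \cite{S} describes such data by linear
processes with a common innovation sequence. For geometrically decaying
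coefficients, \cite[Theorem~1]{S} asserts that the maximum $T_n$ of $m$
standardized projected sample covariances has a Gumbel limit, provided that the
weighting vectors satisfy a decay condition and $m\sqrt{\log m}=o(n^\lambda)$ for a
certain $\lambda<1/6$.

We ask how far a theorem of this kind can go. A first observation is that the
assertion fails for two of the examples given in \cite{S}, where $T_n$ is bounded
in probability (Section~\ref{Sec:Appl}). The proof in \cite{S} bounds the
covariances of the statistics, whereas Berman's condition concerns their
correlations. It is therefore open when a Gumbel limit is possible in this model,
and what other limits there are.

The answer depends on how small the variances of the forms are allowed to be. Write
the lower bound for them as $\rho^{2K}$, where $\rho$ is the decay rate of the
coefficients. Under Assumption (V) below, which limits the growth of $K$ and
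excludes nearly telescoping forms, we show that the possible limits of
$(T_n/b_n-1)/r_n$, $r_n\to0$, are exactly
\[
\tau Z+h(Z'),\qquad \tau=\lim\frac{1}{r_n\sqrt{2K}},\qquad
h\text{ convex and nondecreasing}.
\]
The normal summand cannot be removed by any choice of process or projections. For
$\tau=0$ the list contains the Gumbel law, and also the exponential law and every
Fr\'echet law. For $\tau>0$ it contains none of these. With the classical
constants, the Gumbel law can be attained precisely when $(\log m)^2=o(K)$. Thus it
requires variances smaller than $\exp(-c\log^2m)$ for every $c$. If the variances
are bounded below by a negative power of $n$, the range of $m$ ends at
$\exp(o(\sqrt{\log n}))$.

Let us discuss related work. Gumbel limits for the maximal deviation of sample
autocovariances were proved by Jirak \cite{J} and by Xiao and Wu \cite{XW}. They are
consistent with our bound, since in the present normalization the first $m$ lags
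correspond to $K$ of order $m$. Mittal and Ylvisaker \cite{MY} found normal limits
and convolutions of Gumbel and normal laws for strongly dependent stationary
Gaussian sequences. The closest result is due to Zhang \cite[Theorem~III.3]{Z}, who
obtains these laws and the Gumbel law for the projections of a Gaussian vector in
$\R^k$ on $m$ independent uniform directions, with a transition at
$k\asymp(\log m)^2$. The same scale appears in the work of Nazarov \cite{N} on
Gaussian perimeters and of Hoehner and Kur \cite{HK} on partial coverings of the
sphere. We take the polar decomposition and the use of random directions from this
literature. Our classification concerns arbitrary directions, for which \cite{Z}
gives bounds on the size of the maximum.

It is also known, by Ehrhard's inequality \cite{E}, that a convex function of a
Gaussian vector is distributed as a convex function of one normal variable; see
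\cite{V}. This gives the necessity of our condition for Gaussian maxima when
$\tau=0$. For $\tau>0$ one has to identify what remains after the normal summand is
removed. The remainder is a function on a sphere, to which Ehrhard's inequality does
not apply. We prove an inequality for almost convex functions which covers it.

Section~\ref{Sec:Model} describes the model and reduces $T_n$ to a Gaussian maximum.
The main results are in Section~\ref{Sec:Asym}, applications in
Section~\ref{Sec:Appl} and proofs in Section~\ref{Sec:Proofs}.

\section{Maxima of Standardized Projected Sample Covariances}\label{Sec:Model}

Let $\epsilon_t$, $t\in\mathbb Z$, be i.i.d.\ with mean zero, variance one,
$\kappa=\Var(\epsilon_1^2)>0$ and $E|\epsilon_1|^{4+\delta}<\infty$ for some
$0<\delta\le2$. The coordinates of $\vecY_t\in\R^d$ are
\begin{equation}\label{model}
Y_t^{(\nu)}=\sum_{i=0}^\infty c_i^{(\nu)}\epsilon_{t-i},\qquad
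|c_i^{(\nu)}|\le C_0\rho^i .
\end{equation}
The innovation law, $0<\rho<1$ and $C_0\ge1$ are fixed. Put
$\widehat\bfSigma_n=n^{-1}\sum_{t=1}^n\vecY_t\vecY_t'$, $\bfSigma=\Var(\vecY_t)$ and
\[
\calD_n(\vecv,\vecw)=\sqrt n\,\vecv'(\widehat\bfSigma_n-\bfSigma)\vecw .
\]
Let $\beta(\vecv,\vecw)$ be the limit of $\Var\calD_n(\vecv,\vecw)$ when the
coefficients and weights are held fixed. For $m$ pairs of weighting vectors with
\begin{equation}\label{l1}
\|\vecv_j\|_{\ell_1}\le1,\qquad \|\vecw_j\|_{\ell_1}\le1,\qquad 1\le j\le m,
\end{equation}
we study
\[
T_n=\max_{1\le j\le m}|\calD_n(\vecv_j,\vecw_j)|/\beta_j^{1/2},\qquad
\beta_j=\beta(\vecv_j,\vecw_j).
\]
The coefficients, the weights, $d$ and $m$ may depend on $n$.

Assumption (W2) of \cite{S} requires that
$\sum_\nu|v_{j\nu}c_i^{(\nu)}|$ and $\sum_\nu|w_{j\nu}c_i^{(\nu)}|$ are
$O(\rho^{i+j})$, and its alternative (W1) requires $O(\rho^{ij})$. Multiplying
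$\vecv_j$ and $\vecw_j$ by $\rho^j$ enforces (W2) and does not change $T_n$. Hence
(W2) places no restriction on $T_n$, and all our examples satisfy it after
rescaling. What matters is the size of $\beta_j$ under \eqref{l1}.

\begin{lemma}\label{tight}
For all $n$ and $d$,
\[
E\sup_{\|\vecv\|_{\ell_1},\|\vecw\|_{\ell_1}\le1}|\calD_n(\vecv,\vecw)|
\le \frac{C_0^2\max(1,\sqrt\kappa)}{(1-\rho)^2}.
\]
In particular, $T_n=O_P(1)$ if the $\beta_j$ are bounded away from zero. Moreover,
$\beta(\vecv,\vecv)\ge\kappa\{\Var(\vecv'\vecY_1)\}^2$.
\end{lemma}

So $T_n$ can diverge only if some variances tend to zero. We fix a sequence $K=K_n$
and impose the following condition.

\medskip\noindent
\textbf{Assumption (V):} $K\to\infty$, and for large $n$ we have $K\le n^{\delta/48}$
and
\[
\beta_j\ge\rho^{2K},\qquad
\beta_j\ge n^{-1/2}\Var(\vecv_j'\vecY_1)\Var(\vecw_j'\vecY_1),\qquad 1\le j\le m.
\]

The second variance bound excludes forms close to
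$(\epsilon_t+\epsilon_{t-1})(\epsilon_t-\epsilon_{t-1})$, whose sum over $t$
telescopes. It holds automatically for large $n$ if $\vecv_j=\vecw_j$, by
Lemma~\ref{tight}, and also if $\sqrt n\rho^{2K}\to\infty$. A sequence of
coefficients and weights satisfying \eqref{model}, \eqref{l1} and (V) is called an
\emph{admissible design}. There is no restriction on $d$ or $m$.

All our constructions use the damped and delayed sensor array
\begin{equation}\label{array}
Y_t^{(\nu)}=\rho^{\nu-1}\epsilon_{t-\nu+1},\qquad \nu\ge1 .
\end{equation}
Fix an integer $k_0$ with $\rho^{k_0}\le1-\rho$. Throughout, $g$ is a standard
Gaussian vector, $|\cdot|$ the Euclidean norm and $\Phi$ the standard normal
distribution function.

\begin{lemma}\label{reduction}
(i) For every admissible design there are $k\sim K$ and unit vectors
$u_1,\dots,u_m\in\R^k$ such that
\begin{equation}\label{kolm}
\sup_z\Bigl|P(T_n\le z)-P\Bigl(\max_{j\le m}|u_j'g|\le z\Bigr)\Bigr|\to0 .
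\end{equation}
(ii) Conversely, let $K$ be as in (V) and $k\le K-k_0$. For any finite families of
unit vectors in $\R^k$ there is an admissible design for the process \eqref{array},
with one pair of weights for each vector, such that \eqref{kolm} holds.
\end{lemma}

\section{Limit Laws and the Range of Gumbel Asymptotics}\label{Sec:Asym}

For i.i.d.\ variables the extremal types theorem lists three limit laws for the
maximum. We give the corresponding list for $T_n$. It depends on the normalization
only through the ratio $r_n$ of the scaling constant to the centering constant. Let
$Z,Z'$ be standard normal and $G$ standard Gumbel, all independent. For $\tau\ge0$
let $\calL_\tau$ be the set of laws of
\[
\tau Z+h(Z'),\qquad h:\R\to\R\ \text{ convex and nondecreasing}.
\]

\begin{theorem}\label{types}
Let $K$ be as in (V), let $r_n>0$ and put $\tau_n=1/(r_n\sqrt{2K})$.
\begin{itemize}
\item[(i)] Suppose that for an admissible design and some $b_n>0$
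\begin{equation}\label{limit}
(T_n/b_n-1)/r_n\dto X .
\end{equation}
Then $\tau=\limsup\tau_n$ is finite and the law of $X$ belongs to $\calL_\tau$.
\item[(ii)] Suppose that $r_n\to0$ and $\tau_n\to\tau<\infty$. Then every law in
$\calL_\tau$ arises in \eqref{limit} for an admissible design. One can take the
process \eqref{array}, $b_n=r_n^{-3/4}$ and $m\le\exp(b_n^2)$.
\end{itemize}
\end{theorem}

In \cite{S} the weighting vectors form one sequence which does not depend on $n$.
This does not shorten the list $\calL_0$.

\begin{corollary}\label{fixed}
For every law in $\calL_0$ there is a fixed sequence of weighting vectors for the
process \eqref{array}, satisfying \eqref{l1} and (W2), such that \eqref{limit} holds
with this limit for suitable $b_n$, $r_n$ and $m=m_n\to\infty$. The sequence $m_n$
can be chosen to grow arbitrarily slowly.
\end{corollary}

We turn to the classical normalization for a prescribed number of forms. Put
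\[
z_m=\Phi^{-1}\Bigl(1-\frac1{2m}\Bigr),\qquad G_n=\sqrt{2\log m}\,(T_n-z_m).
\]

\begin{theorem}\label{gumbel}
Let $K$ be as in (V) and $m=m_n\to\infty$. An admissible design with $m$ forms and
$G_n\dto G$ exists if and only if $(\log m)^2=o(K)$. More precisely:
\begin{itemize}
\item[(i)] If $\limsup(\log m)^2/K>0$, then $\sqrt{2\log m}\,(T_n-b_n)\dto G$ is
impossible for every admissible design and every $b_n\sim\sqrt{2\log m}$.
\item[(ii)] If $2(\log m)^2/K\to\tau^2<\infty$, then $G_n\dto G+\tau Z-\tau^2/2$ for
some admissible design.
\item[(iii)] If $(\log m)^2/K\to\infty$, then $G_n\to-\infty$ in probability for
every admissible design.
\end{itemize}
\end{theorem}

Part (ii) is a version for deterministic directions of the limit in \cite{Z},
transferred to the time series by Lemma~\ref{reduction}.

The normal summand in Theorem~\ref{types} is the fluctuation of $|g|$. Subtracting
it destroys the convexity of the maximum as a function of $g$. The Hessian is then
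bounded below only by a negative multiple of $k^{-1/2}$ times the identity. This
defect cannot be ignored, because in dimension $k$ it changes the function by an
amount of order one. The next result shows that it nevertheless does not enlarge the
class of limit laws. For $A\ge1$ let $\Psi_A$ be the distribution function whose
density $\psi_A$ satisfies
\begin{equation}\label{q}
(\log\psi_A)'(x)=q_A(x):=-\log(e^x+e^{-A}).
\end{equation}
This is close to the normal law for large $A$, but has an exponential left tail.

\begin{theorem}\label{ehrhard}
(i) Let $f:\R^k\to\R$ be Lipschitz, and let $f(x)-\eta|x|^2/2$ be concave for some
$0<\eta<1/A$. Then all eigenvalues of the Hessian of
\[
x\mapsto\Psi_A^{-1}\bigl(E\,\Psi_A(f(x+g))\bigr)
\]
are at most $\eta/(1-A\eta)$.

(ii) Let $F_n:\R^{k_n}\to\R$ be Lipschitz and $F_n(x)+\eta_n|x|^2/2$ convex, where
$0<\eta_n\to0$. The dimensions and Lipschitz constants are arbitrary. If $F_n(g)$
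converges in distribution, then the limit law belongs to $\calL_0$.
\end{theorem}

With $\eta=0$ and $\Phi$ in place of $\Psi_A$, statement (i) is a functional form of
Ehrhard's inequality. Like Borell's proof of that inequality \cite{B}, ours uses the
heat flow and a maximum principle. The notions of exact concavity which the heat flow
preserves were characterized by Ishige, Salani and Takatsu \cite{IST}. For $\eta>0$
an additional term appears which is unbounded for $\Phi$. The exponential tail of
$\Psi_A$ is chosen to bound it.

\begin{remark}
Lemma~\ref{reduction} and Theorem~\ref{types} also hold, with the same proofs, for
the maximum without absolute values. In Theorem~\ref{types}(ii) the centering and
the number of forms are part of the construction. We do not claim that every law in
$\calL_\tau$ is a limit of $G_n$. The exponent $\delta/48$ has not been optimized.
\end{remark}

\section{Applications}\label{Sec:Appl}

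\subsection{Autoregressions and Arrays of Sensors}

The example which motivates (W1) in \cite{S} has $c_i^{(\nu)}=\rho^{\nu i}$. Take
$\vecv_j=\vecw_j=\vece_j$. Then (W1) holds, and Lemma~\ref{tight} gives
$\beta_j\ge\kappa$ and $T_n=O_P(1)$. The conclusion of \cite[Theorem~1]{S} would
imply $T_n/\sqrt{2\log m}\to1$ in probability. It therefore fails for every sequence
$m\to\infty$.

In the sensor model of \cite[Section~4.4]{S}, which satisfies (W2), each coordinate
is a multiple of the first. All standardized sample variances then coincide, and
$T_n\dto|Z|$. Adding delays as in \eqref{array} changes the picture: by
Corollary~\ref{fixed}, every law in $\calL_0$ becomes possible.

\subsection{Portfolio Variances}

Suppose that all assets respond positively to the current shock,
$c_0^{(\nu)}\ge c>0$. A long-only portfolio $\vecv$ with weights summing to one has
$\Var(\vecv'\vecY_1)\ge c^2$, so $\beta(\vecv,\vecv)\ge\kappa c^4$. Hence the maximal
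standardized variance deviation over any number of long-only portfolios or
subportfolios is $O_P(1)$.

Short positions can make variances small. Suppose that the $\ell_1$-normalized
portfolios have variances at least $n^{-c}$ for some $c>0$. Then (V) holds with $K$
of order $\log n$, and $G_n\dto G$ requires $\log m=o(\sqrt{\log n})$. If $m$ grows
like a positive power of $n$, then by Theorem~\ref{gumbel}(iii) the test which
compares $G_n$ with a Gumbel quantile has asymptotic size zero.

\subsection{Extreme Value Laws}

By Theorem~\ref{gumbel}(ii) and Theorem~\ref{types}(i), $G$ is distributed as
$h_0(Z)$ with $h_0$ convex and nondecreasing. So is $e^{G/\alpha}$, with
$e^{h_0/\alpha}$ in place of $h_0$, for every $\alpha>0$. Thus all Fr\'echet laws are
limits of $T_n$, although the individual statistics are asymptotically normal. The
choices $h(z)=e^z$ and $h(z)=-\log\Phi(-z)$ give the lognormal and exponential laws.
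The third extreme value type never occurs, since a nonconstant convex nondecreasing
function is unbounded above.

For $\tau>0$, a variable $X$ with law in $\calL_\tau$ satisfies
\begin{equation}\label{lefttail}
P(X\le-x)\ge\tfrac12\,\Phi\bigl(-(x+h(0))/\tau\bigr).
\end{equation}
The left tails of the Gumbel and Fr\'echet laws are lighter. Hence $\calL_\tau$
contains no extreme value law when $\tau>0$.

\section{Proofs}\label{Sec:Proofs}

In the first two proofs $C$ depends only on $\rho$, $C_0$, $\delta$ and the
innovation law.

\begin{proof}[Proof of Lemma~\ref{tight}]
Put $\alpha_i=\sum_\nu v_\nu c_i^{(\nu)}$ and $\gamma_i=\sum_\nu w_\nu c_i^{(\nu)}$.
Both are bounded by $C_0\rho^i$ in absolute value, and
\[
\calD_n(\vecv,\vecw)=\sum_{i,l\ge0}\alpha_i\gamma_lW_{il},\qquad
W_{il}=n^{-1/2}\sum_{t=1}^n\bigl(\epsilon_{t-i}\epsilon_{t-l}-\mathbf 1\{i=l\}\bigr).
\]
The summands of $W_{il}$ are uncorrelated, so $EW_{il}^2\in\{1,\kappa\}$. This gives
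the first assertion.

The sums $W_{il}$ and $W_{0,|i-l|}$ differ by a shift of the time window by
$\min(i,l)$. Hence
\begin{equation}\label{shift}
E(W_{il}-W_{0,|i-l|})^2\le C\min\{1,\min(i,l)/n\}.
\end{equation}
The variables $S_0=W_{00}/\sqrt\kappa$ and $S_s=W_{0s}$, $s\ge1$, are orthonormal. We
have
\begin{equation}\label{decomp}
\calD_n(\vecv,\vecw)=\sum_{s\ge0}\theta_sS_s
+\sum_{i,l\ge0}\alpha_i\gamma_l(W_{il}-W_{0,|i-l|}),
\end{equation}
where $\theta_0=\sqrt\kappa\sum_i\alpha_i\gamma_i$ and
$\theta_s=\sum_{|i-l|=s}\alpha_i\gamma_l$ for $s\ge1$. By \eqref{shift} the last sum
in \eqref{decomp} tends to zero in $L_2$. Thus
$\beta(\vecv,\vecw)=\sum_s\theta_s^2\ge\theta_0^2$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{reduction}]
(i) Let $k=\lceil K+\sqrt K\rceil$ and $S=(S_0,\dots,S_{k-1})'$. For the $j$th pair of
weights, (V) gives
\[
|\alpha_i\gamma_l|/\beta_j^{1/2}\le\min\{n^{1/4},C\rho^{i+l-K}\},\qquad
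|\theta_s|/\beta_j^{1/2}\le C\rho^{s-K}.
\]
The sequence $(\theta_s/\beta_j^{1/2})_{s\ge0}$ has Euclidean norm one. Its first $k$
entries are therefore within $C\rho^{\sqrt K}$ of their normalization to unit length,
which we call $u_j$. None of these bounds depends on $j$. We split the last sum in
\eqref{decomp} at $i+l=k$ and use \eqref{shift} and $E|S|\le\sqrt k$ to get
\begin{equation}\label{trunc}
E\max_{j\le m}\bigl|\calD_n(\vecv_j,\vecw_j)/\beta_j^{1/2}-u_j'S\bigr|
\le C\bigl(k^{5/2}n^{-1/4}+k\rho^{\sqrt K}\bigr)=o(k^{-1/2}).
\end{equation}

Next we compare $S$ with $g$. Select $N=\lfloor n/(\ell+k)\rfloor$ blocks of
$\ell=\lfloor\sqrt n\rfloor$ consecutive time points, separated by gaps of length
$k$. Define $\xi_i$ in the same way as $S$, but from the $i$th block and with $\ell$
in place of $n$. The $\xi_i$ are i.i.d.\ with mean zero and identity covariance. By
orthogonality, $\widetilde S=N^{-1/2}\sum_i\xi_i$ satisfies
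\[
E|S-\widetilde S|^2=2k\bigl(1-\sqrt{N\ell/n}\bigr)\le Ck^2n^{-1/2}.
\]
Let $p=2+\delta/2\le3$. Each coordinate of $\xi_1$ is a normalized sum of martingale
differences with bounded $p$th moments. Burkholder's inequality gives
$E|\xi_1|^p\le Ck^{p/2}$.

Let $\phi:\R^k\to\R$ be $1$-Lipschitz and $\phi_\varepsilon(x)=E\phi(x+\varepsilon g)$.
Then $|\phi-\phi_\varepsilon|\le\varepsilon\sqrt k$. The second and third directional
derivatives of $\phi_\varepsilon$ are bounded by $C/\varepsilon$ and
$C/\varepsilon^2$, so its second-order Taylor remainder for an increment $x$ is at
most $C\varepsilon^{1-p}|x|^p$. Replacing the $\xi_i$ one at a time by standard
Gaussian vectors yields
\[
|E\phi(\widetilde S)-E\phi(g)|\le2\varepsilon\sqrt k
+C\varepsilon^{1-p}k^{p/2}N^{1-p/2}.
\]
Take $\varepsilon=\sqrt k\,N^{1/p-1/2}$. Since $N\sim\sqrt n$ and
$1/2-1/p\ge\delta/12$,
\[
|E\phi(S)-E\phi(g)|\le Ckn^{-\delta/24}=o(k^{-1/2}).
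\]
Together with \eqref{trunc}, this shows that the Wasserstein distance $\Delta_n$ of
order one between $T_n$ and $M=\max_j|u_j'g|$ is $o(k^{-1/2})$.

By \cite[Theorem~3(i)]{CCK}, a maximum $M$ of finitely many jointly Gaussian standard
normal variables satisfies $P(|M-z|\le\varepsilon)\le4\varepsilon(EM+1)$ for all $z$
and $\varepsilon>0$. Here $EM\le\sqrt k$. Approximating indicators of half-lines by
Lipschitz functions, we bound the left side of \eqref{kolm} by
$\Delta_n/\varepsilon+C\varepsilon\sqrt k$ for every $\varepsilon>0$. The infimum over
$\varepsilon$ tends to zero.

(ii) For a unit vector $u=(u^{(1)},\dots,u^{(k)})'$ take
\begin{equation}\label{embed}
\vecv=\vece_1,\qquad \vecw=\sum_{s=1}^k\rho^{K-s}u^{(s)}\vece_{s+1}.
\end{equation}
Then $\|\vecw\|_{\ell_1}\le\rho^{k_0}/(1-\rho)\le1$, $\vecv'\vecY_t=\epsilon_t$ and
$\vecw'\vecY_t=\rho^K\sum_su^{(s)}\epsilon_{t-s}$. Thus $\theta_s=\rho^Ku^{(s)}$ for
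$1\le s\le k$, all other $\theta_s$ vanish, and
\[
\beta(\vecv,\vecw)=\rho^{2K}=\Var(\vecv'\vecY_1)\Var(\vecw'\vecY_1).
\]
The design is admissible, and the vector associated with \eqref{embed} in part (i) is
$u$ padded with zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ehrhard}]
(i) We drop the index $A$. The function in \eqref{q} satisfies
\[
q\le A,\qquad -1\le q'\le0,\qquad q''\le0 .
\]
The assertion says that a certain function is concave, and concavity is preserved
under pointwise limits. By mollification we may therefore assume that $f$ is smooth
with bounded derivatives of every positive order. Let $|\nabla f|\le L$. Define the
smooth function $V$ on $[0,1]\times\R^k$ by
\[
\Psi(V(t,x))=E\,\Psi\bigl(f(x+\sqrt t\,g)\bigr).
\]
The right side solves the heat equation, so that
\begin{equation}\label{pde}
\partial_tV=\tfrac12\Delta V+\tfrac12q(V)|\nabla V|^2,\qquad V(0,\cdot)=f .
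\end{equation}

We start with crude bounds. Under expectations, $f$ and its derivatives are evaluated
at $x+\sqrt t\,g$. The function $\psi\circ\Psi^{-1}$ is concave, because its
derivative is $q\circ\Psi^{-1}$. Jensen's inequality gives $E\psi(f)\le\psi(V)$. From
$\psi(V)\nabla V=E[\psi(f)\nabla f]$ we get $|\nabla V|\le L$. Consequently
$|q(V)|\le C_1(1+|x|)$ for a constant $C_1$. Denote derivatives along a unit vector
$e$ by subscripts. Then
\[
\psi(V)\bigl(V_{ee}+q(V)V_e^2\bigr)
=E\bigl[\psi(f)\bigl(f_{ee}+q(f)f_e^2\bigr)\bigr]\le\Lambda\psi(V),
\qquad\Lambda=\eta+AL^2 .
\]
Hence
\begin{equation}\label{crude}
V_{ee}\le\Lambda+C_1L^2(1+|x|)\ \text{ everywhere},\qquad
V_{ee}\le\Lambda\ \text{ where }q(V)\ge0 .
\end{equation}

Put $y(t)=\eta/(1-A\eta t)$, so that $y'=Ay^2$. Let
$\chi(t,x)=\varepsilon e^{Bt}(1+|x|^2)$ with $\varepsilon,B>0$. We claim that
$V_{ee}<y+\chi$ for all $t,x,e$ if $B$ exceeds a constant not depending on
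$\varepsilon$. The inequality holds at $t=0$. By \eqref{crude} it also holds for large
$|x|$, uniformly in $t$ and $e$. If the claim fails, there is thus a first time
$t\in(0,1]$ at which equality holds for some $x$ and $e$. At that point
$\mu=y+\chi>0$ is the largest eigenvalue of the Hessian of $V$, with eigenvector $e$.
Therefore
\[
\nabla V_e=\mu e,\qquad \nabla V_{ee}=\nabla\chi,\qquad
\Delta V_{ee}\le\Delta\chi,\qquad \partial_tV_{ee}\ge Ay^2+B\chi .
\]
Differentiate \eqref{pde} twice along $e$ and insert $\nabla V_e=\mu e$. With $q$ and
its derivatives evaluated at $V$, this gives
\begin{align*}
\partial_tV_{ee}={}&\tfrac12\Delta V_{ee}+q\,\nabla V\cdot\nabla V_{ee}+q\mu^2\\
&+q'\mu\bigl(\tfrac12|\nabla V|^2+2V_e^2\bigr)+\tfrac12q''V_e^2|\nabla V|^2 .
\end{align*}
The second line is nonpositive. The first two terms sum to at most
\[
\tfrac12\Delta\chi+C_1L(1+|x|)|\nabla\chi|\le C_2\chi,
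\]
where $C_2$ depends neither on $\varepsilon$ nor on $B$. If $q>0$, then
$y\le\mu\le\Lambda$ by \eqref{crude}, and so
\[
q\mu^2\le Ay^2+A(\mu+y)\chi\le Ay^2+2A\Lambda\chi .
\]
The resulting bound on $q\mu^2$ is trivial if $q\le0$. We conclude that
$B\le C_2+2A\Lambda$, so the claim holds for every larger $B$. Letting
$\varepsilon\to0$ gives $V_{ee}(1,x)\le y(1)$, as asserted.

(ii) Let $X$ be the limit and $H$ its distribution function. Fix $A$ and $N\ge1$, and
let $\zeta\sim\Psi_A$ and $Z$ be independent of each other and of $g$ and $X$. For
large $n$ we may apply (i) on $\R^{k_n+1}$ to $f(x,z)=z-NF_n(x)$, with
$\eta=N\eta_n$. Evaluating at the points $(0,Ns)$ shows that
\[
s\mapsto\Psi_A^{-1}\Bigl(P\bigl(F_n(g)+(\zeta-Z)/N\le s\bigr)\Bigr)
\]
has second derivative at most $N^3\eta_n/(1-AN\eta_n)$. Let $n\to\infty$. Then
$\Psi_A^{-1}\circ H_N$ is concave, where $H_N$ is the continuous and strictly
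increasing distribution function of $X+(\zeta-Z)/N$. Equivalently,
$H_N^{-1}\circ\Psi_A$ is convex.

As $N\to\infty$, $H_N^{-1}$ converges to the quantile function $H^{-1}$ outside a
countable subset of $(0,1)$. Convex functions on $\R$ which have finite limits on a
dense set converge everywhere to a continuous convex function. The monotone function
$H^{-1}\circ\Psi_A$ agrees with that limit on a dense set, hence everywhere. So it is
convex, and $H^{-1}$ is continuous.

Finally, $q_A(x)\uparrow-x$ as $A\to\infty$. The unnormalized densities
$\exp(\int_0^xq_A)$ are bounded by $e^{-x^2/2}$ for $x\ge0$ and by the one for $A=1$
for $x<0$. By dominated convergence $\Psi_A\to\Phi$. Hence $h=H^{-1}\circ\Phi$ is
convex and nondecreasing, and $h(Z)$ has the law of $X$.
\end{proof}

In the remaining proofs we use the polar decomposition $g=R\omega$ in $\R^k$. Here
$R=|g|/\sqrt k$ is independent of $\omega$, which is uniform on the sphere of radius
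$\sqrt k$. As $k\to\infty$,
\begin{equation}\label{radius}
\sqrt{2k}\,(R-1)=(|g|^2-k)/\sqrt{2k}+o_P(1)\dto Z .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{types}(i)]
Take $k\sim K$ and $M(x)=\max_j|u_j'x|$ from Lemma~\ref{reduction}. Put
\[
X_n=(M(g)/b_n-1)/r_n,\qquad X_n^\circ=(M(\omega)/b_n-1)/r_n .
\]
By \eqref{kolm}, $X_n\dto X$. By homogeneity of $M$,
\begin{equation}\label{polar}
X_n=RX_n^\circ+(R-1)/r_n .
\end{equation}

Suppose that $\tau_n\to\infty$ along a subsequence, so that $r_n=o(k^{-1/2})$ there.
Fix $c>0$. Given $\omega$, the event $|X_n|\le c$ confines $\log R$ to an interval of
length $\log\{(1+cr_n)/(1-cr_n)\}=o(k^{-1/2})$. Since $\sqrt{2k}\log R$ is independent
of $\omega$ and has a continuous limit law, $P(|X_n|\le c)\to0$. This contradicts
tightness. Hence $\tau<\infty$.

Pass to a subsequence with $\tau_n\to\tau$. By \eqref{radius} and \eqref{polar},
$X_n^\circ$ is tight. Along a further subsequence $X_n^\circ\dto X^\circ$, and $X$ has
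the law of $\tau Z+X^\circ$ with independent summands. To identify $X^\circ$, define
\[
\varphi(x)=2\sqrt{k+|x|^2}-2\sqrt{2k},\qquad
F_n(x)=\frac{M(x)/b_n-1}{r_n}-\frac{\varphi(x)}{r_n\sqrt{2k}} .
\]
We have $\varphi(g)=(|g|^2-k)/\sqrt{2k}+o_P(1)$. So \eqref{radius} and \eqref{polar}
give $F_n(g)=X_n^\circ+o_P(1)\dto X^\circ$. The function $M$ is convex and Lipschitz.
The function $\varphi$ is Lipschitz and its Hessian has eigenvalues at most
$2/\sqrt k$. Thus Theorem~\ref{ehrhard}(ii) applies with
$\eta_n=\sqrt2/(r_nk)=O(k^{-1/2})$, and the law of $X^\circ$ belongs to $\calL_0$.
\end{proof}

For the constructions put $\pi_k(y)=P(|\omega_1|>y)$. The coordinate $\omega_1$ has
the density
\[
f_k(y)=c_k(1-y^2/k)^{(k-3)/2},\quad |y|<\sqrt k,\qquad c_k\to(2\pi)^{-1/2}.
\]
Suppose that $y\to\infty$ and $y=o(\sqrt k)$. The logarithmic derivative of $f_k$ is
$-(k-3)y/(k-y^2)\sim-y$. Hence $f_k(y+z/y)/f_k(y)\to e^{-z}$ for fixed $z$. By
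log-concavity this ratio is eventually at most $e^{-z/2}$ for all $z\ge0$. Dominated
convergence gives
\begin{equation}\label{cap}
\pi_k(y)\sim2f_k(y)/y,\qquad \pi_k(y+z/y)\sim e^{-z}\pi_k(y),\qquad
\log\pi_k(y)\sim-y^2/2 .
\end{equation}

\begin{lemma}\label{directions}
Let $y\to\infty$, $y=o(\sqrt k)$ and $m\pi_k(y)\to c\in(0,\infty)$. Then there are
deterministic unit vectors $u_1,\dots,u_m\in\R^k$ with
\[
y\Bigl(\max_{j\le m}|u_j'\omega|-y\Bigr)\dto G+\log c .
\]
\end{lemma}

\begin{proof}
Draw the $u_j$ independently and uniformly. Fix $z$, put $y_z=y+z/y$, and let $Q(z)$
be the conditional probability of $\max_j|u_j'\omega|\le y_z$ given the $u_j$. By
\eqref{cap},
\[
EQ(z)=(1-\pi_k(y_z))^m\to\exp(-ce^{-z}).
\]
With an independent copy $\widetilde\omega$ of $\omega$ we have
$EQ(z)^2=E(1-2\pi_k(y_z)+J)^m$, where
\[
J=P\bigl(|u_1'\omega|>y_z,\ |u_1'\widetilde\omega|>y_z\mid\omega,\widetilde\omega\bigr).
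\]
The event in $J$ implies $|u_1'(\omega\pm\widetilde\omega)|>2y_z$ for one of the two
signs. With probability tending to one, $|\omega\pm\widetilde\omega|\le\sqrt{3k}$ for
both signs, and then $J\le2\pi_k(2y_z/\sqrt3)=o(1/m)$ by \eqref{cap}. Hence
$\Var Q(z)\to0$. Since $Q$ is monotone and its limit is a continuous distribution
function, $E\sup_z|Q(z)-\exp(-ce^{-z})|\to0$. Choose a realization of the $u_j$ for
which the supremum does not exceed its expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{types}(ii)]
Put $b=r_n^{-3/4}$ and $a=r_nb$. Then $a\to0$, $ab\to\infty$ and $b=O(K^{3/8})$. By
Lemma~\ref{reduction}(ii), it suffices to find symmetric sets $\calU$ of at most
$\exp(b^2)$ unit vectors in dimension $\lfloor K\rfloor-k_0$ such that
$(\max_{u\in\calU}u'g-b)/a$ has the required limit.

We first obtain the laws of
\begin{equation}\label{simple}
\tau Z+\max_{i\le I}\bigl(t_i+|s_i'g_2|\bigr),
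\end{equation}
where $I$, $l$, $t_i\in\R$ and $s_i\in\R^l$ are fixed, and $g_2$ is standard Gaussian
in $\R^l$ and independent of $Z$. Split $g=(g_1,g_2)$, where $g_1=R\omega$ has
dimension $k=\lfloor K\rfloor-k_0-l$. For large $n$ let
\[
\lambda_i=(1-a^2|s_i|^2)^{1/2},\qquad y_i=(b+at_i)/\lambda_i\sim b .
\]
Lemma~\ref{directions} provides sets $U_i$ of at most $\lceil1/\pi_k(y_i)\rceil$ unit
vectors in $\R^k$ with $\max_{u\in U_i}|u'\omega|=y_i+O_P(1/b)$. Let $\calU$ consist of
the unit vectors $(\pm\lambda_iu,\pm as_i)$ with $u\in U_i$, $i\le I$ and all choices
of signs. By \eqref{cap} it has at most $\exp(b^2)$ elements for large $n$. Moreover,
\[
\max_{u\in\calU}u'g
=\max_{i\le I}\Bigl\{R\bigl(b+at_i+O_P(1/b)\bigr)+a|s_i'g_2|\Bigr\}.
\]
Since $ab\to\infty$ and $R\to1$ in probability,
\[
\frac{\max_{u\in\calU}u'g-b}{a}
=\frac{R-1}{r_n}+\max_{i\le I}\bigl(t_i+|s_i'g_2|\bigr)+o_P(1).
\]
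By \eqref{radius} this converges in distribution to \eqref{simple}.

The constants $a$ and $b$ do not depend on the target law. A diagonal argument in the
L\'evy metric therefore shows that the set of attainable laws is closed under weak
convergence. Let $h$ be convex and nondecreasing. Then
$h_l(x)=h(\sqrt2(|x|-\sqrt l))$ is an even convex function on $\R^l$. It is the
supremum of countably many affine functions $t_i+s_i'x$, and by evenness also of the
functions $t_i+|s_i'x|$. Letting $I\to\infty$ in \eqref{simple}, we see that
$\tau Z+h_l(g_2)$ is attainable. Finally, $h_l(g_2)\dto h(Z')$ as $l\to\infty$, by
\eqref{radius} and continuity of $h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fixed}]
The preceding construction, with $K=\log n$ and $r_n=K^{-1/4}$, gives sets
$\calU_i\subset\R^{k_i}$ and constants $b^{(i)}\to\infty$, $r^{(i)}\to0$ such that
$(\max_{u\in\calU_i}u'g/b^{(i)}-1)/r^{(i)}$ converges to the given law. Pass to a
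subsequence with $k_i$ increasing and $\sqrt{k_{i-1}}=o(b^{(i)})$, and pad vectors
with zeros. The maximum over $\calU_1\cup\dots\cup\calU_{i-1}$ is
$O_P(\sqrt{k_{i-1}})$. Hence the maximum over $\calU_1\cup\dots\cup\calU_i$ equals the
maximum over $\calU_i$ with probability tending to one.

List the sets one after another, and convert the vectors of $\calU_i$ into weights by
\eqref{embed} with $K=k_i+k_0$. Let $m_n$ be the position at which the set
$\calU_{i(n)}$ ends, where $i(n)\to\infty$ slowly. Then (V) holds with
$K_n=k_{i(n)}+k_0$, and the proof of Lemma~\ref{reduction} gives \eqref{kolm} for these
vectors. Multiplying the $j$th pair of weights by $\rho^j$ ensures (W2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gumbel}]
(i) Here $r_n=1/(b_n\sqrt{2\log m})\sim1/(2\log m)$, so that $\limsup\tau_n>0$. By
Theorem~\ref{types}(i), a limit law would lie in $\calL_\tau$ for some $\tau>0$ and
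would satisfy \eqref{lefttail}. But $P(G\le-x)=\exp(-e^x)$ violates \eqref{lefttail}
for large $x$.

(ii) Let $k=\lfloor K\rfloor-k_0$ and $y=z_m\sim\sqrt{2\log m}$. Then
$y^2/\sqrt{2k}\to\tau$ and
\[
\log f_k(y)=\log c_k-\frac{y^2}2-\frac{y^4}{4k}+o(1).
\]
By \eqref{cap} and the definition of $z_m$, $m\pi_k(y)\to e^{-\tau^2/2}$. Take the
vectors of Lemma~\ref{directions} and $M(x)=\max_j|u_j'x|$. Then
\[
y(M(g)-y)=R\,y(M(\omega)-y)+y^2(R-1)\dto G-\tau^2/2+\tau Z .
\]
Lemma~\ref{reduction}(ii) transfers this limit to $G_n$. Parts (i) and (ii) together
prove the stated equivalence.

(iii) Take $k$ and $M$ from Lemma~\ref{reduction}(i). For $k\ge3$ and $0<x<\sqrt k$,
\[
\pi_k(x)\le\frac2x\int_x^{\sqrt k}sf_k(s)\,ds
=\frac{2kc_k}{(k-1)x}\Bigl(1-\frac{x^2}k\Bigr)^{(k-1)/2}
\le\frac Cx\exp\Bigl(-\frac{x^2}2-\frac{x^4}{8k}\Bigr),
\]
where we used $\log(1-s)\le-s-s^2/2$. The final bound is trivial for $x\ge\sqrt k$.
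Fix $z\in\R$ and $c>0$, and put
\[
y=z_m+z/\sqrt{2\log m},\qquad x=y/(1+c/\sqrt k).
\]
Then $me^{-y^2/2}/y=O(1)$, $x\sim y$ and $x^2\ge y^2(1-2c/\sqrt k)$. A union bound
gives
\[
P(M(g)>y)\le P(R>1+c/\sqrt k)+m\pi_k(x),
\]
and, since $y^2/\sqrt k\to\infty$,
\[
m\pi_k(x)=O\Bigl(\exp\Bigl(\frac{cy^2}{\sqrt k}-\frac{x^4}{8k}\Bigr)\Bigr)\to0 .
\]
By \eqref{kolm} and \eqref{radius}, $\limsup P(G_n>z)\le\Phi(-\sqrt2c)$. Letting
$c\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B} C.~Borell. The Ehrhard inequality. \emph{C. R. Math. Acad. Sci. Paris}
337 (2003), 663--666.
\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and
anti-concentration bounds for maxima of Gaussian random vectors.
\emph{Probab. Theory Related Fields} 162 (2015), 47--70.
\bibitem{E} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}
53 (1983), 281--301.
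\bibitem{HK} S.~Hoehner and G.~Kur. On the optimality of random partial sphere
coverings in high dimensions. arXiv:2501.10607.
\bibitem{IST} K.~Ishige, P.~Salani and A.~Takatsu. Characterization of $F$-concavity
preserved by the Dirichlet heat flow. \emph{Trans. Amer. Math. Soc.} 377 (2024).
\bibitem{J} M.~Jirak. On the maximum of covariance estimators.
\emph{J. Multivariate Anal.} 102 (2011), 1032--1046.
\bibitem{MY} Y.~Mittal and D.~Ylvisaker. Limit distributions for the maxima of
stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3 (1975), 1--18.
\bibitem{N} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with
respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807 (2003), 169--187.
\bibitem{S} A.~Steland. On extreme value asymptotics of projected sample covariances
in high dimensions with applications in finance and convolutional networks.
arXiv:2310.08150, version of October 2023.
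\bibitem{SvS} A.~Steland and R.~von Sachs. Large-sample approximations for
variance-covariance matrices of high-dimensional time series. \emph{Bernoulli} 23
(2017), 2299--2329.
\bibitem{V} P.~Valettas. On the tightness of Gaussian concentration for convex
functions. \emph{J. Anal. Math.} 139 (2019), 341--367.
\bibitem{XW} H.~Xiao and W.~B. Wu. Portmanteau test and simultaneous inference for
serial covariances. \emph{Statist. Sinica} 24 (2014), 577--599.
\bibitem{Z} K.~Zhang. Spherical cap packing asymptotics and rank-extreme detection.
\emph{IEEE Trans. Inform. Theory} 63 (2017); arXiv:1511.06198.
\end{thebibliography}

\end{document}
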